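\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mov}{mov}
\DeclareMathOperator{\rep}{rep}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Worst-Case Recourse and Replaced Directions in Dynamic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recourse in Dynamic Principal Component Analysis}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much a $(1+\varepsilon)$-optimal principal subspace must change when the data undergo arbitrary rank-one updates. We give a deterministic online algorithm whose projection moves by $O(\log(1/\varepsilon))$ in squared Frobenius norm at every single update, for all target ranks at once. We also count the directions that must be replaced when even the smallest rotation is charged in full, and show that the optimal amortized number is $\Theta(\log^2(1/\varepsilon))$. Both bounds are tight until they reach the trivial bound given by the dimension. They require no eigengap or bound on the condition number, and the approximation holds in every unitarily invariant norm.
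\end{abstract}

\section{Introduction}\label{sec:intro}
Principal component analysis (PCA) summarizes a data matrix by a subspace of small dimension $k$, and the coordinates in that subspace serve as features for later learning. When the data change, the subspace has to follow, and every change is passed on to the models built on it. The amount by which an algorithm changes its output is called its recourse. Lattanzi and Vassilvitskii \cite{LV} study recourse for clustering, and {\L}\k{a}cki et al.\ \cite{Lacki} show that $k$-center clustering admits constant recourse at every insertion or deletion.

Many methods update a principal subspace. Bunch et al.\ \cite{BNS} and Brand \cite{Brand} update exact decompositions, and Ghashami et al.\ \cite{FD} maintain a small sketch. These methods control time or memory. Woodruff and Zhou \cite{WZ} pose the problem of controlling recourse, which they measure by the squared Frobenius distance between consecutive projections. For insertions of bounded integer rows they give a total of $k^{3/2}/\varepsilon^2$, up to logarithms. They also discuss counting the dimensions that change, but set this measure aside because it penalizes very small rotations.

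For general updates, \cite{WZ} relies on its Lemma 2.3, which asserts that a rank-one update moves the optimal subspace by $O(1)$, and it leaves sliding windows open. That assertion fails for general matrices: in Section~\ref{sec:lbmov}, one new row makes the optimal subspace almost orthogonal to the old one. Related effects are known from Anderson's orthogonality catastrophe \cite{Anderson} and from an example of Kre\u{\i}n, discussed by Uebersohn \cite{Uebersohn}. Without the lemma, we know of no published bound that holds at every update other than the trivial $O(\min\{k,d-k\})$, where $d$ is the number of columns.

One main contribution of this paper is to show that the optimal worst-case recourse per update, in the measure of \cite{WZ}, is
\[
\Theta\bigl(\min\{k,\ d-k,\ \log(1/\varepsilon)\}\bigr).
\]
A single nested family of subspaces attains this bound for all $k$, and sliding windows are a special case. The other main contribution is to show that the optimal amortized number of replaced directions is
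\[
\Theta\bigl(\min\{k,\ d-k,\ \log^2(1/\varepsilon)\}\bigr).
\]
Thus, however large $k$ is, on average all but $O(\log^2(1/\varepsilon))$ dimensions of the feature space can be kept exactly as they are.

The paper is organized as follows. Section~\ref{sec:pre} fixes the model. Section~\ref{sec:mov} proves the worst-case bound on movement, and Section~\ref{sec:rep} bounds the number of replaced directions. Section~\ref{sec:lb} gives the matching lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Throughout, $0<\varepsilon\le1/2$, and constants in $O(\cdot)$ are absolute. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. Projections are orthogonal, $P_\V$ projects onto $\V$, and $P^\perp=I-P$. Expressions such as $\one[H>0]$ denote spectral projections. A \emph{top eigenspace} of a symmetric matrix is an invariant subspace whose eigenvalues are at least those of its orthogonal complement. A \emph{flag} is a chain $\V^0\subset\dots\subset\V^d$ with $\dim\V^k=k$.

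The input is a sequence $A_0,A_1,\ldots\in\mathbb R^{n\times d}$ with $\rank(A_t-A_{t-1})\le1$. Absent rows are represented by zero rows, so this covers insertions, deletions and changes of rows or entries, and we may assume $n\ge k$. After seeing $A_t$, an online algorithm outputs a $k$-dimensional subspace $\V_t\subseteq\mathbb R^d$. Only recourse is charged; time and memory are unrestricted. The two measures are
\[
\mov(\V,\V')=\|P_\V-P_{\V'}\|_F^2,\qquad \rep(\V,\V')=k-\dim(\V\cap\V').
\]
The second is a metric. It counts the new linear features that must be computed, all others being linear combinations of old ones. Always $\mov\le2\rep\le2\min\{k,d-k\}$.

A $k$-dimensional $\V$ is \emph{$\varepsilon$-accurate} for $A$ if
\begin{equation}\label{eq:acc}
\sigma_i(AP_\V^\perp)^2\le(1+\varepsilon)\,\sigma_{k+i}(A)^2\qquad\text{for all }i\ge1 .
\end{equation}
Its squared error is then within $1+\varepsilon$ of the optimum in every unitarily invariant norm. We call $\V$ \emph{$\varepsilon$-principal} for $C\succeq0$ if, for some $\theta\ge0$,
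\[
\one[C>(1+\varepsilon)\theta]\preceq P_\V\preceq\one[C\ge\theta].
\]

\begin{observation}\label{obs:acc}
If $\V$ is $\varepsilon$-principal for $C=A^TA$, it is $\varepsilon$-accurate for $A$. Indeed, lower the eigenvalues of $C$ in $[\theta,(1+\varepsilon)\theta]$ to $\theta$. The result $\tilde C$ has $\V$ as a top eigenspace, and $\tilde C\preceq C\preceq(1+\varepsilon)\tilde C$. Hence
$\lambda_i(P_\V^\perp CP_\V^\perp)\le(1+\varepsilon)\lambda_{k+i}(\tilde C)\le(1+\varepsilon)\lambda_{k+i}(C)$.
\end{observation}

We use two standard facts. By interlacing, a symmetric perturbation of rank $\rho$ changes the number of eigenvalues in any half-line by at most $\rho$. Next, two subspaces have principal angles $\phi_i\in[0,\pi/2]$, realized in mutually orthogonal planes \cite{DK}, and
\begin{equation}\label{eq:angles}
\|P_\V-P_{\V'}\|_F^2=2\sum_i\sin^2\phi_i+|\dim\V-\dim\V'|.
\end{equation}
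For equal dimensions, the nonzero singular values of $P_\V-P_{\V'}$ are the nonzero $\sin\phi_i$, each taken twice. Rotating any set of these planes by their angles gives an orthogonal $U$ with
\begin{equation}\label{eq:rot}
\|U-I\|_F^2\le4\sum\sin^2\phi_i,\qquad\|U-I\|_1\le3\sum\sin\phi_i,
\end{equation}
where the sums run over the rotated planes. If all planes are rotated, one of $U\V$ and $\V'$ contains the other.

\section{Worst-Case Movement of Principal Subspaces}\label{sec:mov}
The main theorem of this section is stated first. It applies to $C_t=A_t^TA_t$ with $\rho=2$, and its subspaces are then $\varepsilon$-accurate by Observation~\ref{obs:acc}.

\begin{theorem}\label{thm:mov}
For each $\rho\ge1$ there is a deterministic online algorithm with the following property. Given positive semidefinite $d\times d$ matrices $C_0,C_1,\dots$ with $\rank(C_t-C_{t-1})\le\rho$, it outputs flags $(\V_t^k)_k$ such that every $\V_t^k$ is $\varepsilon$-principal for $C_t$ and
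\[
\mov(\V_{t-1}^k,\V_t^k)=O(\rho\log(1/\varepsilon))\qquad\text{for all $t\ge1$ and all $k$.}
\]
\end{theorem}

Most of the work is in splitting the spectrum at one fixed threshold.

\begin{proposition}\label{prop:one}
Let $0<b\le1$, and let $H_t$ be symmetric with $\|H_t\|\le1$ and $\rank(H_t-H_{t-1})\le\rho$. A deterministic online algorithm can output projections $S_t$ with
\[
\one[H_t\ge b]\preceq S_t\preceq\one[H_t>-b],\qquad\|S_t-S_{t-1}\|_F^2=O(\rho\log(4/b)).
\]
\end{proposition}

The difficulty is that postponed corrections can accumulate and fall due together. We therefore limit the number of misplaced directions at every distance $2^{-j}b$ from the threshold. The limit grows like $16^j$. A large backlog is cheap to keep in check, because turning $N$ directions by an angle $1/N$ costs only $O(1/N)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and an integer $J\ge1$ with $2^J\ge d$. Given $H$, put $\Pi=\one[H>0]$ and
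\[
F_j=\chi(2^jH/b),\quad G_j=\chi(-2^jH/b)\quad(0\le j<J),\qquad F_J=\Pi,\quad G_J=\Pi^\perp .
\]
Let $W_j=F_j+G_j$ and $W_{J+1}=I$. These matrices commute, and
\[
0\preceq W_j\preceq I,\qquad F_j=\Pi W_j,\qquad W_jW_{j+1}=W_j .
\]

\begin{lemma}\label{lem:weights}
There is $\Lambda=O(\rho\log(4/b))$ with the following property. If $\|H\|,\|H'\|\le1$ and $\rank(H'-H)\le\rho$, then for $0\le j\le J$,
\[
2\|F_j'-F_j\|_1+2\|G_j'-G_j\|_1+2\rho\le2^j\Lambda .
\]
\end{lemma}
\begin{proof}
The function $\varphi(x)=\chi(x)-\chi(x/2)$ is smooth with compact support. It is therefore a smooth function of $z=(x-\mathrm i)/(x+\mathrm i)$ on the unit circle, so $\varphi(x)=\sum_{l\in\mathbb Z}c_lz^l$ with $\sum|lc_l|<\infty$. If two symmetric matrices differ by rank at most $\rho$, so do their Cayley transforms $U,U'$. These are unitary, so telescoping gives $\|U'^l-U^l\|_1\le2|l|\rho$. Hence $\|\varphi(H'/a)-\varphi(H/a)\|_1=O(\rho)$ uniformly in $a>0$.

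On $[-1,1]$ we have $\chi(x/a)=\sum_{l=0}^{s-1}\varphi(x/(2^la))$ for $s=\lceil\log_2(2/a)\rceil$. For $a=2^{-j}b$ there are at most $2^j\log_2(4/b)$ terms. This proves the claim for $j<J$. For $j=J$, both trace norms are at most $d\le2^J$. \qed
\end{proof}

For a projection $P$ and matrices $X,Y$ of norm at most one, define
\[
m_j=\tr F_j(I-PX)+\tr G_j(I-P^\perp Y),\qquad n_j=4\cdot16^j\Lambda .
\]
Here $m_j$ measures the backlog at scale $j$, and $n_j$ is its limit. The potential is the continuous function
\begin{equation}\label{eq:pot}
\Psi_H(P)=\min_{\|X\|,\|Y\|\le1}\ \ln\sum_{j=0}^J\exp\Bigl(\frac{m_j-n_j}{2^j\Lambda}\Bigr).
\end{equation}
The minimization over $X,Y$ lets the potential decrease at first order even when a direction is misplaced by a right angle. The next two lemmas make this precise.

\begin{lemma}\label{lem:align}
Let $P,\Pi$ be projections of equal rank, and let $W\succ0$ commute with $\Pi$. Suppose $X,Y$ maximize $\tr(W\Pi PX)+\tr(W\Pi^\perp P^\perp Y)$ subject to $\|X\|,\|Y\|\le1$. Then there is an orthogonal $Q$ with
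\[
Q\Pi=PQ,\qquad\Pi Q\Pi=\Pi PX,\qquad\Pi^\perp Q\Pi^\perp=\Pi^\perp P^\perp Y,
\]
and $\|WQ-Q^TW\|_F\ge\|W(Q-I)\|_F$.
\end{lemma}
\begin{proof}
Take a singular value decomposition $W\Pi P=\sum\sigma_iu_iv_i^T$ with all $\sigma_i>0$. Maximality means $v_i^TXu_i=1$, which forces $X^Tv_i=u_i$. Thus $W\Pi PX=\sum\sigma_iu_iu_i^T\succeq0$. Extend $u_i\mapsto v_i$ to an isometry from $\range\Pi$ onto $\range P$, and do the same on the complements. This gives an orthogonal $Q$ with $Q\Pi=PQ$ and $W\Pi Q\Pi=W\Pi PQ=W\Pi PX$, and likewise for $Y$. Cancelling $W$ proves the identities.

In blocks with respect to $\Pi$,
\[
WQ=\begin{pmatrix}D_1&B_1\\B_2^T&D_2\end{pmatrix},\qquad D_1,D_2\succeq0 .
\]
Since $(WQ)(WQ)^T=W^2$ is block diagonal, $D_1B_2+B_1D_2=0$. Choose bases in which $D_1,D_2$ are diagonal. Then $(B_1)_{il}(B_2)_{il}\le0$ whenever $(D_1)_{ii}>0$. Negating $Q$ on $\ker D_1\subseteq\range\Pi$ negates all the remaining products and preserves everything proved so far. We may therefore assume $\langle B_1,B_2\rangle\le0$, which gives
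\[
\|WQ-Q^TW\|_F^2=2\|B_1-B_2\|_F^2\ge2\|B_1\|_F^2+2\|B_2\|_F^2 .
\]
Let $D=D_1\oplus D_2$. The diagonal blocks of $(WQ)(WQ)^T$ show that $W^2\succeq D^2$, so $W\succeq D$. Consequently
\[
\|WQ-W\|_F^2=2\tr W^2-2\tr WD\le2\tr W^2-2\tr D^2=2\|B_1\|_F^2+2\|B_2\|_F^2,
\]
which completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:slope}
Suppose $\rank P=\rank\Pi$ and $0<\Psi_H(P)\le1$. Then there are projections $P(s)$ of the same rank with $\|P(s)-P\|_F\le s$ and
\[
\Psi_H(P(s))\le\Psi_H(P)-\frac{s}{32\sqrt\Lambda}+o(s)\qquad(s\downarrow0).
\]
\end{lemma}
\begin{proof}
Take a minimizer $X,Y$ in (\ref{eq:pot}), and put
\[
p_j=\exp\Bigl(\frac{m_j-n_j}{2^j\Lambda}-\Psi_H(P)\Bigr),\qquad\alpha_j=\frac{p_j}{2^j\Lambda},\qquad W=\sum_{j=0}^J\alpha_jW_j .
\]
The $p_j$ sum to one, and $W\succ0$ because $W_J=I$. The $\alpha_j$ are the partial derivatives of the objective with respect to the $m_j$. By first-order optimality on a convex set, $X,Y$ also minimize $\sum\alpha_jm_j$ with the $\alpha_j$ held fixed. So Lemma~\ref{lem:align} applies. With $Z=(Q-I)(Q-I)^T$, its identities give
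\[
m_j=\tr W_j(I-Q)=\tfrac12\tr W_jZ .
\]

The indices with $m_j<n_j/2$ have total weight $\sum p_j\le\sum_j\exp(-2\cdot8^j)<1/2$. Hence some $j$ has both $m_j\ge n_j/2$ and $p_j\ge2^{-j-2}$. Since $\Psi_H(P)\le1$, every $m_l$ is at most $2n_l$. Setting $m_{J+1}=m_J$, we get $m_{j+1}\le32n_j$. By $W_j=W_jW_{j+1}$ and Cauchy--Schwarz,
\[
n_j^2\le(\tr W_jZ)^2\le\tr(W_j^2Z)\tr(W_{j+1}^2Z)\le64n_j\tr(W_j^2Z).
\]
As $W^2\succeq\alpha_j^2W_j^2$, it follows that
\[
\|W(Q-I)\|_F\ge\alpha_j\sqrt{n_j/64}\ge\frac1{16\sqrt\Lambda}.
\]

Let $\Omega=Q^TW-WQ$, so that $\|\Omega\|_F\ge1/(16\sqrt\Lambda)$ by Lemma~\ref{lem:align}. Put $Q(s)=Q\exp(s\Omega/\|\Omega\|_F)$ and $P(s)=Q(s)\Pi Q(s)^T$. This curve starts at $P$ and has speed at most one. The choice $X=Y=Q(s)$ gives $m_j=\tr W_j(I-Q(s))$. With this choice the objective in (\ref{eq:pot}) equals $\Psi_H(P)$ at $s=0$, and its derivative there is $-\tr(WQ\Omega)/\|\Omega\|_F=-\|\Omega\|_F/2$. \qed
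\end{proof}

\begin{proof}[of Proposition~\ref{prop:one}]
We maintain an auxiliary projection $P_t$ with $\rank P_t=\rank\Pi_t$ and $\Psi_{H_t}(P_t)\le0$. Initially $P_0=\Pi_0$, for which $X=Y=I$ makes every $m_j$ zero.

At time $t$, add or remove at most $\rho$ directions of $P_{t-1}$ to get a projection $\bar P$ of the rank of $\Pi_t$. Keep the old minimizer $X,Y$. By Lemma~\ref{lem:weights}, each $m_j$ increases by at most $2^j\Lambda$, so $\Psi_{H_t}(\bar P)\le1$. Let $P_t$ minimize
\[
\max\{\Psi_{H_t}(P),0\}+\frac{\|P-\bar P\|_F}{33\sqrt\Lambda}
\]
over the compact set of projections of this rank; this penalization is Ekeland's \cite{Ekeland}. Comparison with $\bar P$ gives $\Psi_{H_t}(P_t)\le1$ and $\|P_t-\bar P\|_F\le33\sqrt\Lambda$. If $\Psi_{H_t}(P_t)$ were positive, Lemma~\ref{lem:slope} would contradict minimality. So the invariant is restored, and $\|P_t-P_{t-1}\|_F\le34\sqrt\Lambda$.

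It remains to round $P=P_t$. Let $E_+=\one[H_t\ge b]$, $E_-=\one[H_t\le-b]$ and $E_0=I-E_+-E_-$. We have $F_0\succeq E_+$ and $G_0\succeq E_-$. Every unit vector $u$ satisfies
\[
u^T(I-PX)u\ge1-\|Pu\|\ge\tfrac12\|P^\perp u\|^2,
\]
and similarly for $I-P^\perp Y$. Hence
$\|P^\perp E_+\|_F^2+\|PE_-\|_F^2\le2m_0\le2n_0=8\Lambda$.
For $R=E_++E_0PE_0$, comparing blocks gives $\|P-R\|_F^2\le16\Lambda$. Output $S_t=\one[R>1/2]$, which satisfies $E_+\preceq S_t\preceq I-E_-$. It is a nearest projection to $R$, so $\|S_t-P_t\|_F\le8\sqrt\Lambda$. Altogether $\|S_t-S_{t-1}\|_F\le50\sqrt\Lambda$. \qed
\end{proof}

The last lemma fills in the dimensions between consecutive thresholds. Subspaces are identified with their projections.

\begin{lemma}\label{lem:flag}
Let $(S_i)$ and $(S_i')$ be finite nondecreasing chains of projections from $0$ to $I$, with $\|S_i-S_i'\|_F\le r$ for all $i$. For every flag $(P^k)$ containing the first chain, there is a flag $(P'^k)$ containing the second with $\|P^k-P'^k\|_F\le18r$ for all $k$.
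\end{lemma}
\begin{proof}
Let $L=S_{i+1}-S_i$ and $L'=S'_{i+1}-S'_i$, so that $\|L-L'\|_F\le2r$. By (\ref{eq:angles}), their ranks differ by at most $4r^2$. By (\ref{eq:rot}), there is an orthogonal $U$ with $\|U-I\|_F\le3r$ such that one of $U\range L$ and $\range L'$ contains the other.

For a member $S_i+M$ of the old flag with $0\preceq M\preceq L$, let $M'$ project onto $(U\range M)\cap\range L'$. This space has codimension at most $4r^2$ in $U\range M$. Thus $\|M'-M\|_F\le2r+6r$, and $S_i'+M'$ is within $9r$ of $S_i+M$.

The projections $S_i'+M'$ and $S_i'$, over all $i$ and $M$, form a chain. Complete it to a flag. Each $P^k$ is within $9r$ of some member $\tilde P$ of the new flag, and (\ref{eq:angles}) gives $\|\tilde P-P'^k\|_F^2=|\rank\tilde P-k|\le(9r)^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mov}]
Let $\beta=(1+\varepsilon)^{1/4}$ and $b=(\beta-1)/(\beta+1)=\Theta(\varepsilon)$. For each $i\in\mathbb Z$, apply Proposition~\ref{prop:one} to
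\[
H_t^{(i)}=I-2\beta^{2i}(C_t+\beta^{2i}I)^{-1}.
\]
These matrices have norm at most one and change by rank at most $\rho$. The outputs satisfy
\[
\one[C_t\ge\beta^{2i+1}]\preceq S_t^{(i)}\preceq\one[C_t>\beta^{2i-1}],
\]
so $S_t^{(i+1)}\preceq S_t^{(i)}$. These inequalities determine all but at most $d$ of the outputs. The others can be found by running their copies of the algorithm from time zero, so only finitely many copies are needed at any time.

For large $i$ the output is $0$, and for very negative $i$ it projects onto $\range C_t$. Append $I$ to the chain. Start from any flag containing the chain at time zero, and update the flag by Lemma~\ref{lem:flag}, using a finite range of $i$ that suffices for both times. This gives the bound on movement. A member between $S_t^{(i+1)}$ and $S_t^{(i)}$ is $\varepsilon$-principal with $\theta=\beta^{2i-1}$. A member containing $\range C_t$ is $\varepsilon$-principal with $\theta=0$. \qed
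\end{proof}

The complements of these subspaces approximate the bottom eigenspaces. An edge update changes a graph Laplacian by rank one and a normalized Laplacian by rank at most four. Theorem~\ref{thm:mov} therefore also applies to spectral embeddings of dynamic graphs.

\section{Replaced Directions of Principal Subspaces}\label{sec:rep}
The preceding algorithm may turn all $k$ directions slightly at every step. In this section we keep most of them fixed.

\begin{theorem}\label{thm:rep}
There is a deterministic online algorithm whose outputs $\V_t$ are $\varepsilon$-accurate for $A_t$ and satisfy, for every $t$,
\[
\sum_{u=1}^t\rep(\V_{u-1},\V_u)=O\bigl(t\log^2(1/\varepsilon)\bigr).
\]
A variant achieves $\rep(\V_{t-1},\V_t)=O\bigl(\log^2((2+\ln n)/\varepsilon)\bigr)$ at every update.
\end{theorem}

The proof rests on a lemma which says that, after a small distortion of the data, an exact top eigenspace can be restored by replacing few directions. The rational function used below is a variant of Newman's \cite{Newman}. Deriving singular value decay from rational approximation follows Beckermann and Townsend \cite{BT}.

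\begin{lemma}\label{lem:repair}
Let $0<\eta\le1/2$, let $\Y$ be a $k$-dimensional top eigenspace of $BB^T$, and let $B'=B+xy^T$. There are a matrix $N$ with $\|N-I\|_1\le\eta$ and a $k$-dimensional top eigenspace $\Y'$ of $(NB')(NB')^T$ with $\rep(\Y,\Y')=O(\log^2(1/\eta))$.
\end{lemma}
\begin{proof}
Let $K=BB^T$. If $\lambda_k(K)=0$, take $N=I$ and any $k$-dimensional $\Y'$ between $\range B+\mathbb Rx$ and $\Y+\mathbb Rx$. Otherwise rescale so that $\lambda_k(K)=1$.

We first separate the update from almost all eigenvalues near one. Let $\delta=\eta/10$, and let $\E$ be the spectral subspace of $K$ for the window $[1-\delta,1+\delta]$. It is the sum of $\E\cap\Y$ and $\E\cap\Y^\perp$. Let $\N$ be spanned by the components in these two spaces of $K^{-1/2}P_\E x$ and $K^{-1/2}P_\E By$, where the inverse is taken on $\E$. Then $\dim\N\le4$, and $P_\N$ commutes with $P_\Y$. Put
\[
K_1=P_\N+P_\N^\perp KP_\N^\perp .
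\]
This matrix preserves $\Y$, is at least $I$ on $\Y$, and is at most $I$ on $\Y^\perp$. It agrees with $K$ on $\E^\perp$, and $\|K_1-K\|_1\le8\delta$.

Let $N_1$ equal $K_1^{1/2}K^{-1/2}$ on $\E$ and the identity on $\E^\perp$, so that $N_1KN_1^T=K_1$. On $\E$, both square roots are within $\delta$ of $I$, and their difference $\Delta$ solves $K_1^{1/2}\Delta+\Delta K^{1/2}=K_1-K$. Hence $(2-2\delta)\|\Delta\|_1\le8\delta$, which yields $\|N_1-I\|_1\le5\delta=\eta/2$.

Let $K_2=(N_1B')(N_1B')^T$ and $\X=\N\oplus\E^\perp$. The range of $K_2-K_1$ lies in the span of $N_1x$ and $N_1By$, which is contained in $\X$ by the choice of $\N$. So $\X$ is invariant under $K_1$, $K_2$ and $P_\Y$, and $K_1=K_2$ on $\X^\perp$. On $\X$, the matrix $K_1$ has at most four eigenvalues in the window, and by interlacing $K_2$ has at most eight.

Let $\Pi_i=P_\X\one[K_i>1]$ for $i=1,2$. The space $(\Y\cap\X^\perp)\oplus\range\Pi_2$ is a top eigenspace of $K_2$ whose dimension is within six of $k$. Adding or dropping at most six eigenvectors gives a $k$-dimensional top eigenspace $\Y_2$ of $K_2$. The matrices $P_\Y-P_{\Y_2}$ and $\Pi_1-\Pi_2$ differ by rank at most ten.

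We next show that few angles between $\Y$ and $\Y_2$ are appreciable. Let $s=\lceil\log_2(3/\delta)\rceil$ and
\[
g(h)=\prod_{l=0}^{s-1}\frac{1+2^lh+4^lh^2}{1-2^lh+4^lh^2}.
\]
For $h\ge0$ every factor is at least one, and a factor exceeds two when $2^lh\in[1/2,1]$. Thus $g\ge2$ on $[\delta/3,1]$. Also $g(-h)=1/g(h)$. For an integer $p\ge1$, define
\[
r_p(\lambda)=\frac{g(h)^p}{1+g(h)^p},\qquad h=\frac{\lambda-1}{\lambda+1}.
\]
This function has degree at most $2ps$ and no pole in $[0,\infty)$. For $\lambda\ge0$ outside the window, it is within $2^{-p}$ of the indicator of $\lambda>1$.

Write $r_p$ as a product of at most $2ps$ complex M\"obius functions. Each factor changes by rank at most two between $K_1$ and $K_2$, so telescoping gives $\rank(r_p(K_1)-r_p(K_2))\le4ps$. Restricting to $\X$ and allowing for the twelve eigenvalues in the window, we obtain, for every $p\ge1$,
\[
\sigma_j(P_\Y-P_{\Y_2})\le2^{1-p}\qquad\text{whenever }j>4ps+22 .
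\]
Summing this bound over blocks of $4s$ indices shows that the sines of the principal angles after the largest $4ps+22$ add up to at most $16s2^{-p}$.

Take $p=\lceil\log_2(96s/\eta)\rceil$. Obtain $\Y'$ from $\Y$ by replacing the principal vectors of these largest angles with their partners in $\Y_2$. This replaces $O(\log^2(1/\eta))$ directions. Rotating the remaining planes gives an orthogonal $U$ with $U\Y_2=\Y'$, and $\|U-I\|_1\le\eta/2$ by (\ref{eq:rot}). Then $N=UN_1$ has the required properties. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rep}]
Let $\gamma=\varepsilon/5$ and $\eta=\gamma/4$. We maintain an $n\times n$ matrix $T$, initially $I$, and a $k$-dimensional top eigenspace $\Y$ of $(TA)(TA)^T$. Whenever $TA$ changes by rank at most one, we \emph{repair}: apply Lemma~\ref{lem:repair} and replace $(T,\Y)$ by $(NT,\Y')$. A \emph{cleaning} subtracts from $T$ the leading singular component of $T-I$ and then repairs. After each update, the algorithm repairs once and cleans until $\|T-I\|\le\gamma$.

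The repair after an update raises $\|T-I\|_1$ by at most $\eta\|T\|\le\gamma/2$. A cleaning with $\sigma=\|T-I\|>\gamma$ lowers it by at least $\sigma-\eta(1+\sigma)\ge\gamma/2$. Hence $t$ updates cause at most $t$ cleanings and $2t$ repairs.

Let $\V_0$ be any $k$-dimensional space containing $A_0^T\Y_0$. At later times, output a $k$-dimensional $\V_t$ with
\[
A_t^T\Y_t\subseteq\V_t\subseteq\V_{t-1}+A_t^T\Y_t .
\]
The space on the right has dimension at most $k+1+\rep(\Y_{t-1},\Y_t)$. So $\rep(\V_{t-1},\V_t)\le1+\rep(\Y_{t-1},\Y_t)$, and the amortized bound follows.

For accuracy, let $v\in\V^\perp$. Then $Av\in\Y^\perp$, so $\|Av\|\le\|P_\Y^\perp TAv\|+\gamma\|Av\|$. Therefore
\[
\sigma_i(AP_\V^\perp)\le\frac{\sigma_i(P_\Y^\perp TA)}{1-\gamma}=\frac{\sigma_{k+i}(TA)}{1-\gamma}\le\frac{1+\gamma}{1-\gamma}\,\sigma_{k+i}(A),
\]
which implies (\ref{eq:acc}).

The variant cleans exactly once per update and uses $\eta=\xi/4$, where $\xi=\gamma/(2+\ln n)$. Its analysis is a matrix form of the cup argument of Dietz and Sleator \cite{DS}. Let $a_j$ be the average of the $j$ largest singular values of $T-I$ just after a subtraction, and let $a_j'$ be that average just after the next one. As long as $\|T\|\le2$, the two repairs in between change $T$ by at most $\xi$ in trace norm. The subtraction removes the largest singular value, so the triangle inequality for Ky Fan norms gives
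\[
a_j'\le a_{j+1}+\frac{\xi}{j+1}\quad(j<n),\qquad a_n'\le\frac{n-1}{n}\Bigl(a_n+\frac\xi n\Bigr).
\]
By induction from $T=I$, we get $a_j\le\xi(1+\sum_{l=j+1}^n1/l)$. Hence $\|T-I\|\le a_1+\xi\le\gamma$ at all times. This justifies the assumption $\|T\|\le2$ and gives accuracy as before. Each update now causes two repairs. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lb}
Both rates are optimal, even if only the Frobenius error is controlled and the input is known in advance.

\begin{theorem}\label{thm:lb}
There are constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $1\le k<d$. For each inequality below, there are matrices $A,A'$ with $d$ columns, differing by one appended row, such that it holds for all $k$-dimensional $\V,\V'$ whose squared Frobenius errors on $A,A'$ are within $1+\varepsilon$ of optimal:
\begin{align}
\mov(\V,\V')&\ge c\min\{k,\ d-k,\ \log(1/\varepsilon)\},\label{eq:lb1}\\
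\rep(\V,\V')&\ge c\min\{k,\ d-k,\ \log^2(1/\varepsilon)\}.\label{eq:lb2}
\end{align}
\end{theorem}

Alternately inserting and deleting the row forces this cost at every update.

The two constructions share a reduction. Let $1\le m\le\min\{k,d-k\}$. Suppose $H$ and $H'=H+ww^T$ are symmetric $2m\times2m$ matrices of norm at most two, each having $m$ eigenvalues at least $g>0$ and $m$ eigenvalues at most $-g$. Let $A$ be the square root of
\[
C=5I_{k-m}\oplus(2I+H)\oplus0_{d-k-m},
\]
and obtain $A'$ by appending $w^T$, padded with zeros. The optimal projections $P_*,P_*'$ differ only in the middle block, where they equal $\Pi=\one[H>0]$ and $\Pi'=\one[H'>0]$. The optimal errors are at most $2m$, and the eigengaps are at least $2g$. Therefore
\begin{equation}\label{eq:close}
g\|P_\V-P_*\|_F^2\le\tr C(P_*-P_\V)\le2m\varepsilon,
\end{equation}
and the same holds for $\V'$.

\subsection{Movement}\label{sec:lbmov}
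Let $0<q\le1/8$ and $D_\pm=\pm\diag(1,-q^2,q^4,\dots,-q^{4m-2})$. Let $L_\pm$ be unit lower bidiagonal, with entry $\pm(-1)^{i-1}q$ in position $(i+1,i)$. Both matrices $L_\pm D_\pm L_\pm^T$ are tridiagonal with off-diagonal entries $q^{2i-1}$, and their diagonals are $(\pm1,0,\dots,0)$. Take $H$ with the minus sign and $H'$ with the plus sign. Then $H'-H=2e_1e_1^T$, and the reduction applies with $g=(1-q)^2q^{4m-2}$.

We locate the eigenvectors by a relative perturbation argument as in Li \cite{Li}. Drop the signs, and let $u$ be a unit eigenvector with eigenvalue $\lambda>0$. From $\lambda L^{-1}u=DL^Tu$ we get
\[
(\lambda-D_{jj})u_j=D_{jj}\bigl((L^T-I)u\bigr)_j-\lambda\bigl((L^{-1}-I)u\bigr)_j .
\]
So the part of $u$ on the coordinates with $D_{jj}<0$ has norm at most $\zeta=q+q/(1-q)$. Hence $\Pi$ and $\Pi'$ are within Frobenius distance $\zeta\sqrt{2m}$ of the projections onto the even and the odd coordinates, respectively. It follows that
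\[
\|\Pi-\Pi'\|_F\ge(1-2\zeta)\sqrt{2m}.
\]
For $m=k$ and $q\to0$, one row thus moves the optimal subspace by $2k-o(1)$, as claimed in Section~\ref{sec:intro}.

Now fix $q=1/8$, so that $\|\Pi-\Pi'\|_F\ge0.65\sqrt m$. If $m$ is at most a small constant times $\log(1/\varepsilon)$, then $\varepsilon\le g/200$. By (\ref{eq:close}), both outputs are then within $0.1\sqrt m$ of their optima, so $\mov(\V,\V')\ge m/5$. Taking the largest admissible $m$ proves (\ref{eq:lb1}).

\subsection{Replaced Directions}
We use the spectral description of a diagonal plus rank-one matrix from Bunch et al.\ \cite{BNS}; see also Jiang and Meyer \cite[Section 3]{JM}. Let $H=\diag(h_l)$ have distinct entries, let $e$ be the all-ones vector, and let $\tau>0$. Then the eigenvalues $\mu$ of $H+\tau ee^T$ strictly interlace the $h_l$, satisfy $\tau\sum_l(\mu-h_l)^{-1}=1$, and have eigenvectors $(\mu I-H)^{-1}e$.

Let $a_i=\exp(-i/\sqrt m)$ for $1\le i\le m$, which are Newman's nodes \cite{Newman}. Put
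\[
H=\diag(a_1,\dots,a_m,-a_1,\dots,-a_m),\qquad H'=H+\tau ee^T,
\]
where $\tau=\exp(-c_1\sqrt m)$ and $c_1$ is a large absolute constant. The entries of $H$ are separated by at least $\Delta=a_m/\sqrt m$, and we may assume $8m\tau\le\Delta$. Each eigenvalue moves by at most $2m\tau$, so the reduction applies with $g=a_m/2$.

The positive eigenvalue $\mu_j\in(a_j,a_j+2m\tau]$ of $H'$ is at least $\Delta/2$ away from all entries of $H$ other than $a_j$. Its equation gives
\[
\frac1{\mu_j-a_j}\le\frac1\tau+\frac{4m}\Delta\le\frac2\tau .
\]
Its unit eigenvector is therefore $\kappa_j(\mu_jI-H)^{-1}e$ with $\kappa_j\ge\tau/(2\sqrt{2m})$. The last $m$ coordinates of these eigenvectors form the matrix
\[
M=\Bigl(\frac{\kappa_j}{a_i+\mu_j}\Bigr)_{i,j=1}^m,
\]
whose singular values are the sines of the principal angles between $\range\Pi$ and $\range\Pi'$.

Compare $M$ with the positive definite Cauchy matrix $\Gamma=(1/(a_i+a_j))$. Cauchy's determinant formula and $\int_0^\infty\ln\coth x\,dx=\pi^2/8$ give
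\[
(\Gamma^{-1})_{ii}=2a_i\prod_{l\ne i}\Bigl(\frac{a_i+a_l}{a_i-a_l}\Bigr)^2\le2\prod_{l\ge1}\coth^4\frac{l}{2\sqrt m}\le2\exp(\pi^2\sqrt m).
\]
Thus $\sigma_m(\Gamma)\ge1/\tr\Gamma^{-1}\ge\exp(-\pi^2\sqrt m)/(2m)$. Replacing $a_j$ by $\mu_j$ in column $j$ changes $\Gamma$ by at most $m^2\tau/a_m^2$ in norm, which is below $\sigma_m(\Gamma)/2$ for large $c_1$. We conclude that
\[
\sigma_m(M)\ge\tfrac12\sigma_m(\Gamma)\min_j\kappa_j\ge\exp(-O(\sqrt m)).
\]

So $P_*-P_*'$ has $2m$ singular values of at least $\exp(-O(\sqrt m))$. If $m$ is at most a small constant times $\log^2(1/\varepsilon)$, then (\ref{eq:close}) puts both outputs within $\sigma_m(M)/3$ of their optima. Hence $\rank(P_\V-P_{\V'})\ge2m$, that is, $\rep(\V,\V')\ge m$. This proves (\ref{eq:lb2}) and completes the proof of Theorem~\ref{thm:lb}.

\section{Conclusion}\label{sec:con}
In this paper, the recourse of PCA under arbitrary rank-one updates is determined in two measures. The exact principal subspace can be turned almost completely by one row. A $(1+\varepsilon)$-accurate subspace needs to move by only $\Theta(\log(1/\varepsilon))$ in the worst case, and to replace only $\Theta(\log^2(1/\varepsilon))$ directions on average, with both quantities capped at the order of $\min\{k,d-k\}$. Our worst-case bound on replaced directions is optimal for $\varepsilon\le1/(2+\ln n)$. For larger $\varepsilon$ it carries an additive $O((\log\log n)^2)$, and we do not know whether this term is necessary. Attaining the same recourse with small time and memory is not addressed here.

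\end{document}
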